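\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\toto}{\rightrightarrows}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\clm}{clm}
\newcommand{\srg}[1]{\mathrm{srg}_{\mathrm{#1}}}
\newcommand{\radl}{\mathrm{rad[SR]}_{\mathrm{lip+ss^*}}}
\newcommand{\radf}{\mathrm{rad[SR]}_{\mathrm{fclm+ss^*}}}
\newcommand{\cmax}{c_{\mathrm{max}}}
\newcommand{\chom}{c_{\mathrm{hom}}}
\newcommand{\clin}{c_{\mathrm{lin}}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Hh}{\mathcal H}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
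\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}
\title{Exact Radii of Subregularity under Semismooth* Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the radius of metric subregularity of a closed-graph mapping between Asplund spaces with respect to Lipschitz semismooth* perturbations. Gfrerer and Kruger found a lower bound for this radius and left the upper bound open. The radius is at most twice their bound, and the factor two is attained. Their bound is exact for all mappings precisely when both spaces are Hilbert or one of them is one-dimensional. Our formula fails for every pair of Banach spaces which are not both Asplund. We also complete the evaluation of the radius for firmly calm semismooth* perturbations.
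\end{abstract}

\section{Introduction}

A radius theorem measures the smallest perturbation that destroys a regularity property of a mapping. The model results are due to Dontchev, Lewis \& Rockafellar \cite{DLR} for metric regularity, and to Dontchev \& Rockafellar \cite{DR} for strong regularity and strong subregularity. In finite dimensions, each of these radii is given by the corresponding modulus. For metric regularity and Lipschitz perturbations, this remains true in Asplund spaces \cite{GK2}.

The radius of (not strong) subregularity is not determined by the modulus, and it depends on the class of perturbations. In finite dimensions, Dontchev, Gfrerer, Kruger \& Outrata \cite{DGKO} estimated it for Lipschitz perturbations and computed it for semismooth and $C^1$ ones. Their formula minimizes the norm of a matrix $B$ subject to two conditions, $Bu=v$ and $B^*y^*=x^*$.

Gfrerer \& Kruger \cite[Theorem~5.5]{GK} treated four classes of perturbations in infinite dimensions. Two of them involve the \emph{semismooth*} property, which underlies the Newton method of \cite{GO}. For Lipschitz semismooth* perturbations in Asplund spaces, they obtained a lower bound, denoted by $\srg3$. This is the one class for which their theorem has no upper bound, a question left open in \cite[Remark~5.6(iv)]{GK}. In particular, the theorem does not say whether $\srg3>0$ is necessary for stability. We know of no later work on this radius.

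Our main Theorem~\ref{main} gives its exact value in all Asplund spaces. The value is a lower limit of the costs of an interpolation problem: find a positively homogeneous function of least Lipschitz constant with one prescribed value and one prescribed coderivative element. Linear operators suffice if, for instance, the domain is separable or either space is reflexive. It follows that
\[
\srg3F(\bx,\by)\le\radl F(\bx,\by)\le 2\,\srg3F(\bx,\by).
\]
We identify the best factor for each pair of spaces. It equals $2$ for $(\ell_\infty^2,\ell_1^2)$, and in dimensions at least two it equals $1$ only for pairs of Hilbert spaces. The upper estimate holds in all Banach spaces, while the equality characterizes pairs of Asplund spaces.

The finite-dimensional formula of \cite{DGKO} is stated in terms of limiting directions and a single matrix. Without compactness, no single operator, and no directionally differentiable function, need do the job (Example~\ref{ex}). We show instead that the Lipschitz semismooth* functions are exactly the asymptotically homogeneous ones. This lets us extract a homogeneous function from a perturbation, and glue a sequence of homogeneous functions into a perturbation, with no loss in the Lipschitz constant.

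Gluing also gives the radius for firmly calm semismooth* perturbations. Here our contribution is smaller, and Remark~\ref{rem}(iii) explains its relation to \cite{GK}.

Section~\ref{S2} fixes the notation and quotes the results we need. The interpolation problem is studied in Section~\ref{S3}, and semismooth* functions in Section~\ref{S4}. The radius theorems are stated and discussed in Section~\ref{S5}, and proved in Section~\ref{S6}.

\section{Preliminaries}\label{S2}

\paragraph{Notation and conventions}
Throughout, $X$ and $Y$ are nonzero real Banach spaces. We write $\Sp_X$ for the unit sphere, $B_r(x)$ for an open ball, and $L(X,Y)$ for the space of bounded linear operators. The operator $x\mapsto\ang{x^*,x}v$ is denoted by $x^*\otimes v$. Products carry the sum norm, and their duals the maximum norm. We put $s_+:=\max\{s,0\}$ and $\inf\varnothing:=+\infty$.

Whenever $u\in\Sp_X$ and $y^*\in\Sp_{Y^*}$ are given, $u^*\in X^*$ and $w\in Y$ denote elements with
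\[
\ang{u^*,u}=\|u^*\|=1,\qquad \ang{y^*,w}=1,\quad\|w\|\le2.
\]
The same applies with subscripts. In proofs, the reference point $(\bx,\by)$ is always translated to $(0,0)$.

\paragraph{Subregularity and continuity properties}
A mapping $F:X\toto Y$ is \emph{subregular} at $(\bx,\by)\in\gph F$ if $\alpha\,d(x,F^{-1}(\by))\le d(\by,F(x))$ for some $\alpha>0$ and all $x$ near $\bx$. For $f:X\to Y$, we denote the global Lipschitz constant by $\Lip f$, and set
\[
\lip f(\bx):=\limsup_{x,x'\to\bx,\ x\ne x'}\frac{\|f(x)-f(x')\|}{\|x-x'\|},\qquad
\clm f(\bx):=\limsup_{\bx\ne x\to\bx}\frac{\|f(x)-f(\bx)\|}{\|x-\bx\|}.
\]
The function is \emph{firmly calm} at $\bx$ if $\clm f(\bx)<\infty$ and $\lip f(x)<\infty$ for all $x\ne\bx$ near $\bx$. Arguing along segments, one sees that
\begin{equation}\label{seg}
\lip f(0)\le\limsup_{0\ne x\to0}\lip f(x)\quad\text{if $f$ is continuous at }0.
\end{equation}

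\paragraph{Normals, coderivatives and semismoothness*}
For a set $\Omega$, a point $z\in\Omega$ and $\eps\ge0$, put
\[
N_{\Omega,\eps}(z):=\Big\{z^*\ \Big|\ \limsup_{\Omega\ni z'\to z,\ z'\ne z}\frac{\ang{z^*,z'-z}}{\|z'-z\|}\le\eps\Big\}.
\]
We write $x^*\in D^*_\eps F(x,y)(y^*)$ if $(x,y)\in\gph F$ and $(x^*,-y^*)\in N_{\gph F,\eps}(x,y)$. We omit $\eps$ when it is zero, and $y$ when $F$ is single-valued.

Let $f$ be $L$-Lipschitz near $x$. Then $a^*\in D^*f(x)(y^*)$ means that $a^*$ is a Fr\'echet subgradient of $\ang{y^*,f(\cdot)}$ at $x$, and it implies $\|a^*\|\le L\|y^*\|$. If also $-x^*\in D_\eps^*F(x,y)(y^*)$, then adding the two defining inequalities gives
\begin{equation}\label{easy}
0\in D^*_\eta(F+f)(x,y+f(x))(y^*),\qquad \eta:=(1+L)\eps+\|a^*-x^*\|.
\end{equation}

\begin{definition}[{\cite{GO,GK}}]\label{ss}
A set $\Omega$ is \emph{semismooth*} at $\bar z\in\Omega$ if for each $\eps>0$ one can find $\delta>0$ such that $|\ang{z^*,z-\bar z}|\le\eps\|z-\bar z\|$ whenever $z\in\Omega\cap B_\delta(\bar z)$, $z^*\in N_{\Omega,\delta}(z)$ and $\|z^*\|=1$. A function $f$ is semismooth* at $\bx$ if its graph is semismooth* at $(\bx,f(\bx))$.
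\end{definition}

The three parts of the next lemma are, respectively, \cite[formula~(2.51)]{Mor}, \cite[Theorem~3.2]{Gfr} in the form of \cite[Theorem~5.3(ii)]{GK}, and a case of \cite[Theorem~3.4(ii)]{GK}.

\begin{lemma}\label{tools}
Let $X$ and $Y$ be Asplund, and let $F:X\toto Y$ have closed graph.
\begin{enumerate}
\item If $z^*\in N_{\gph F,\eps}(z)$ and $\eta>0$, there are $z'\in\gph F\cap B_\eta(z)$ and $\hat z^*\in N_{\gph F}(z')$ with $\|\hat z^*-z^*\|\le\eps+\eta$.
\item If $F$ is not subregular at $(0,0)\in\gph F$, there are $x_k^*\in D^*F(x_k,y_k)(y_k^*)$ with $\|y_k^*\|=1$, $0\ne x_k\to0$, $y_k/\|x_k\|\to0$ and $x_k^*\to0$.
\item Let $f:X\to Y$ be Lipschitz, $x^*\in D^*(F+f)(x,y+f(x))(y^*)$ and $\eta>0$. Then there are $x_1^*\in D^*F(x_1,y_1)(y_1^*)$ and $x_2^*\in D^*f(x_2)(y_2^*)$ with $(x_1,y_1)\in B_\eta(x,y)$, $x_2\in B_\eta(x)$, $y_1^*,y_2^*\in B_\eta(y^*)$ and $x_1^*+x_2^*\in B_\eta(x^*)$.
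\end{enumerate}
\end{lemma}

\paragraph{Known radius estimates}
Consider all functions $f:X\to Y$ with $f(\bx)=0$ that are semismooth* at $\bx$ and for which $F+f$ is not subregular at $(\bx,\by)$. The radius $\radl F(\bx,\by)$ is the infimum of $\lip f(\bx)$ over those that are Lipschitz near $\bx$. The radius $\radf F(\bx,\by)$ is the infimum of $\clm f(\bx)$ over those that are firmly calm at $\bx$.

Let $\Upsilon_\eps$ be the set of triples $(x,y,x^*)$ such that $0<\|x-\bx\|<\eps$ and, for some $y^*\in\Sp_{Y^*}$,
\begin{equation}\label{ups}
x^*\in D^*F(x,y)(y^*),\qquad
|\ang{x^*,x-\bx}-\ang{y^*,y-\by}|\le\eps\|(x^*,y^*)\|\,\|(x-\bx,y-\by)\|.
\end{equation}
Following \cite{GK}, set
\[
\srg3F(\bx,\by):=\sup_{\eps>0}\inf_{\Upsilon_\eps}\max\Big\{\frac{\|y-\by\|}{\|x-\bx\|},\|x^*\|\Big\},\qquad
\srg4F(\bx,\by):=\sup_{\eps>0}\inf_{\Upsilon_\eps}\frac{\|y-\by\|}{\|x-\bx\|}.
\]

\begin{theorem}[{\cite[Theorem~5.5]{GK}}]\label{known}
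If $X$ and $Y$ are Asplund and $\gph F$ is closed, then
\[
\radl F(\bx,\by)\ge\srg3F(\bx,\by),\qquad \radf F(\bx,\by)\ge\srg4F(\bx,\by).
\]
\end{theorem}

\section{Two-sided interpolation}\label{S3}

Let $\Hh$ be the set of Lipschitz functions $h:X\to Y$ with $h(tx)=th(x)$ for all $x\in X$ and $t\ge0$. Put
\[
\Q:=\{(u,v,x^*,y^*)\in\Sp_X\times Y\times X^*\times\Sp_{Y^*}\mid\ang{x^*,u}=\ang{y^*,v}\}.
\]
To $q=(u,v,x^*,y^*)\in\Q$ we assign three costs:
\begin{align*}
\cmax(q)&:=\max\{\|v\|,\|x^*\|\},\\
\chom(q)&:=\inf\{\Lip h\mid h\in\Hh,\ h(u)=v,\ x^*\in D^*h(u)(y^*)\},\\
\clin(q)&:=\inf\{\|B\|\mid B\in L(X,Y),\ Bu=v,\ B^*y^*=x^*\}.
\end{align*}
The functions and operators in these infima are called \emph{admissible} for $q$. All three costs are positively homogeneous in $(v,x^*)$.

The Hilbert case of the next statement is classical \cite{Par,DKW}; for matrices, compare the backward error formula in \cite{KPJ}. The operator in the proof is a modification of \cite[(2.8)]{DGKO}, whose obvious norm estimate is $3\cmax(q)$.

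\begin{proposition}\label{costs}
For all $q\in\Q$, we have $\cmax(q)\le\chom(q)\le\clin(q)\le2\cmax(q)$. The three costs coincide if $x^*=0$, if one of the spaces is one-dimensional, or if both are Hilbert.
\end{proposition}

\begin{proof}
The first two inequalities are immediate. For the third, we may assume $\cmax(q)=1$. Put $c:=\ang{x^*,u}\in[-1,1]$ and
\[
Bx:=\frac{(a+cb)v+(b-ca)w}{1+c^2},\qquad\text{where } a:=\ang{u^*,x},\ b:=\ang{x^*,x}.
\]
Then $Bu=v$ and $B^*y^*=x^*$. Moreover,
\[
|a+cb|+|b-ca|=\max\{|(1-c)a+(1+c)b|,\ |(1+c)a-(1-c)b|\}\le2\|x\|.
\]
Thus $\|B\|\le2\|w\|$, and $\|w\|$ can be taken arbitrarily close to $1$.

If $x^*=0$ or $\dim X=1$, then $u^*\otimes v$ is admissible. If $\dim Y=1$, then $x^*\otimes w$ is admissible and $\|w\|=1$. In Hilbert spaces, write $B$ as a block matrix with respect to $X=\R u\oplus u^\perp$ and $Y=\R y^*\oplus(y^*)^\perp$. Admissibility prescribes the first column and the first row, whose norms are $\|v\|$ and $\|x^*\|$. By Parrott's theorem \cite{Par,DKW}, the remaining block can be chosen so that $\|B\|$ is the larger of these two numbers.
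\end{proof}

For any $B\in L(X,Y)$, the quadruple $(u,v-Bu,x^*-B^*y^*,y^*)$ is again in $\Q$. Hence
\begin{equation}\label{corr}
\clin(q)\le\|B\|+2\max\{\|v-Bu\|,\|x^*-B^*y^*\|\}.
\end{equation}

The following lemma produces a globally defined homogeneous function from approximate data near one point.

\begin{lemma}\label{homog}
Let $f:X\to Y$ be $L$-Lipschitz near $p\ne0$, let $a^*\in D^*f(p)(b^*)$, and let $\eps\ge0$. Suppose that $\|f(sx)-sf(x)\|\le\eps|s-1|\|x\|$ for all $(x,s)$ near $(p,1)$. Then, for every $q=(u,v,x^*,y^*)\in\Q$,
\[
\chom(q)\le L+5\Big(\eps+L\Big\|u-\frac p{\|p\|}\Big\|+\Big\|v-\frac{f(p)}{\|p\|}\Big\|+\|x^*-a^*\|+L\|y^*-b^*\|\Big).
\]
\end{lemma}

\begin{proof}
Let $\sigma$ exceed the expression in parentheses, and put $M:=L+5\sigma$.

\emph{Step 1: local inequalities.} For $(x,t)$ near $(p,0)$, comparing $x+tu$ with $sx$, where $s:=1+t/\|p\|$, gives
\begin{equation}\label{transl}
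\|f(x+tu)-f(x)-tv\|\le|t|\Big(L\Big\|u-\frac x{\|p\|}\Big\|+\eps\frac{\|x\|}{\|p\|}+\Big\|v-\frac{f(x)}{\|p\|}\Big\|\Big)\le\sigma|t|.
\end{equation}
Put $g(z):=f(p+z)-f(p)+\sigma\|z\|w$. For any sufficiently small $r>0$, this function is $(L+2\sigma)$-Lipschitz on $B_{2r}(0)$, and
\begin{equation}\label{gloc}
\|g(z+tu)-g(z)-tv\|\le3\sigma|t|,\qquad\ang{y^*,g(z)}\ge\ang{x^*,z}\qquad(\|z\|<r,\ |t|<r).
\end{equation}
Let $Z:=\ker u^*$. For $z\in Z$, we have $|t|\le\|tu+z\|$ and $\|z\|\le2\|tu+z\|$. Therefore, for $|t|<r$,
\begin{equation}\label{star}
\|tv+g(z)-g(z')\|\le M\|tu+z-z'\|\qquad(z,z'\in Z\cap B_r(0)).
\end{equation}
Dividing both $t$ and the segment $[z',z]$ into equal parts extends \eqref{star} to all $t\in\R$. In particular, $\|v\|\le M$ and $\|g(z)\|\le M\|z\|$.

\emph{Step 2: a cut-off.} Redefine $g$ to be zero outside $B_r(0)$. Given $\eta>0$, put $\chi(s):=\min\{1,\eta(\ln(r/s))_+\}$, $\chi(0):=1$, and $G(z):=\chi(\|z\|)g(z)$ for $z\in Z$. Let $z,z'\in Z$ with $\|z'\|\le\|z\|$, and write $\theta:=\chi(\|z\|)$. Then
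\[
tv+G(z)-G(z')=\theta\big(tv+g(z)-g(z')\big)+(1-\theta)tv+\big(\theta-\chi(\|z'\|)\big)g(z').
\]
Since $\theta=0$ when $\|z\|\ge r$, the sum of the first two terms has norm at most $M\|tu+z-z'\|$. Since $|\chi'(s)|\le\eta/s$ almost everywhere, the last term has norm at most $\eta M\|z-z'\|$. With $M':=(1+2\eta)M$, we obtain
\begin{equation}\label{star2}
\|tv+G(z)-G(z')\|\le M'\|tu+z-z'\|\qquad(z,z'\in Z,\ t\in\R).
\end{equation}

\emph{Step 3: homogenization.} For $z\in Z$, define
\[
h(\alpha u+z):=\begin{cases}\alpha v+\alpha G(z/\alpha)&\text{if }\alpha>0,\\ \alpha v&\text{if }\alpha\le0.\end{cases}
\]
This function is positively homogeneous, and it is continuous because $G$ is bounded. Let $x=\alpha u+z$ and $x'=\alpha'u+z'$ with $\alpha\ge\alpha'>0$. Then
\[
h(x)-h(x')=\big[(\alpha-\alpha')v+\alpha G(z/\alpha)-\alpha G(z'/\alpha)\big]+\big[\alpha G(z'/\alpha)-\alpha'G(z'/\alpha')\big].
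\]
By \eqref{star2}, the first bracket has norm at most $M'\|x-x'\|$. The second vanishes if $\|z'\|\ge r\alpha$. Otherwise its norm is at most
\[
(\alpha-\alpha')M'\frac{\|z'\|}{\alpha}+\alpha'M'\|z'\|\Big(\frac1{\alpha'}-\frac1\alpha\Big)\le2rM'\|x-x'\|.
\]
On the half-space $\alpha\le0$, the function $h$ is $M$-Lipschitz. Hence $\Lip h\le(1+2r)M'$.

Clearly $h(u)=v$. For $x=\alpha u+z$ near $u$, \eqref{gloc} gives $\ang{y^*,h(x)}\ge\alpha\ang{y^*,v}+\ang{x^*,z}=\ang{x^*,x}$, with equality at $u$. So $h$ is admissible. It remains to let $r,\eta\downarrow0$ and to take the infimum over $\sigma$.
\end{proof}

Next we give conditions under which nonlinear functions bring no gain. Recall that separable spaces and reflexive spaces are weakly compactly generated (WCG). We use two facts about a Banach space $Z$ and elements $z\in Z$, $z^*\in Z^*$.
\begin{itemize}
\item If $Z$ is WCG, there is a norm-one projection $T$ on $Z$ with separable range such that $Tz=z$ and $T^*z^*=z^*$; see \cite{AL,Kub}.
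\item If $Z^*$ has the metric approximation property (MAP), there are finite-rank contractions $T$ on $Z$ making $\|Tz-z\|$ and $\|T^*z^*-z^*\|$ arbitrarily small; see \cite[Section~3]{Cas}.
\end{itemize}

\begin{theorem}\label{linear}
We have $\chom=\clin$ on $\Q$ under the following condition:
\begin{equation}\tag{L}\label{L}
X\text{ is WCG, or }Y\text{ is reflexive, or one of }X^*,Y^*\text{ has the MAP.}
\end{equation}
\end{theorem}

\begin{proof}
Let $h\in\Hh$ be admissible for $q=(u,v,x^*,y^*)$, and put $L:=\Lip h$. We show that $\clin(q)\le L$.

\emph{Step 1: $X$ is separable.} We average over a Hilbert cube, a device used in \cite{GoKa,Joh}. The function $\varphi:=\ang{y^*,h(\cdot)}-x^*$ vanishes at $u$ and has the Fr\'echet subgradient $0$ there. Given $\eps>0$, choose $r\in(0,\eps)$ such that $\varphi\ge-\eps r$ on the closed ball $K$ of radius $r$ about $u$. Take a sequence $(e_n)$ with dense linear span such that $\sigma:=\sum\|e_n\|$ satisfies $\sigma\le r$ and $L\sigma\le\eps r$. Let $\tau_n$ be independent random variables, uniform on $[0,1]$, and put
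\[
\xi:=\sum_n\tau_ne_n,\qquad\tilde h(x):=\mathbb E\,h(x+\xi).
\]
Then $\Lip\tilde h\le L$ and $\|\tilde h-h\|\le\eps r$ everywhere. The derivative of $\tilde h$ at $x$ along $e_n$ exists and equals
\[
\mathbb E\big[h(x+\xi-\tau_ne_n+e_n)-h(x+\xi-\tau_ne_n)\big],
\]
which is continuous in $x$. So the directional derivative at $x$ exists and is linear on the span of $(e_n)$. Being Lipschitz, $\tilde h$ is therefore G\^ateaux differentiable everywhere.

The function $\tilde\varphi:=\ang{y^*,\tilde h(\cdot)}-x^*$ satisfies $\tilde\varphi(u)\le\inf_K\tilde\varphi+3\eps r$. Ekeland's principle gives $\hat x$ with $\|\hat x-u\|\le r/2$ that minimizes $\tilde\varphi+6\eps\|\cdot-\hat x\|$ on $K$. The derivative $B$ of $\tilde h$ at $\hat x$ thus satisfies $\|B\|\le L$ and $\|B^*y^*-x^*\|\le6\eps$. As in \eqref{transl}, homogeneity yields
\[
\|h(x+tu)-h(x)-tv\|\le2L|t|\,\|x-u\|\qquad(x\in X,\ |t|<1).
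\]
Averaging over $x=\hat x+\xi$ gives $\|Bu-v\|\le3L\eps$. Now apply \eqref{corr} and let $\eps\downarrow0$.

\emph{Step 2: the general case.} Fix $L'>L$. For every closed separable subspace $E\ni u$, Step~1 applied to $h|_E$ gives $B_E\in L(E,Y)$ with $\|B_E\|\le L'$, $B_Eu=v$ and $B_E^*y^*=x^*|_E$.

Suppose that $X$ is WCG or $X^*$ has the MAP. Take $T$ as above for $(u,x^*)$, and $E$ containing $u$ and the range of $T$. Then $B:=B_ET$ satisfies $\|B\|\le L'$, $\|Bu-v\|\le L'\|Tu-u\|$ and $B^*y^*=T^*x^*$. By \eqref{corr}, $\clin(q)\le L'$.

In the other two cases, extend each $B_E$ by zero outside $E$. Let $A:X\to Y^{**}$ be a pointwise weak* cluster point of this net, directed by inclusion. It is linear, $\|A\|\le L'$, $Au=v$, and $\ang{Ax,y^*}=\ang{x^*,x}$ for all $x$. If $Y$ is reflexive, $A$ is admissible. If $Y^*$ has the MAP, take a finite-rank $T$ as above for $(v,y^*)$. Then $B:=T^{**}A$ maps into $Y$, $\|B\|\le L'$, $Bu=Tv$ and $\|B^*y^*-x^*\|\le L'\|T^*y^*-y^*\|$. Again \eqref{corr} applies.
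\end{proof}

By Proposition~\ref{costs}, the constant
\[
\kappa(X,Y):=\sup\{\chom(q)\mid q\in\Q,\ \cmax(q)=1\}
\]
belongs to $[1,2]$.

\begin{theorem}\label{kappa}
\begin{enumerate}
\item $\kappa(\ell_\infty^2,\ell_1^2)=2$, and the supremum is attained.
\item $\kappa(X,Y)=1$ if and only if both norms are Hilbert norms or one of the spaces is one-dimensional.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $u=v=(1,0)$ and $x^*=y^*=(0,1)$. The admissible operators are $(s,t)\mapsto(s+\beta t,t)$ with $\beta\in\R$. They have norm $2+|\beta|$, and Theorem~\ref{linear} applies.

(ii) Sufficiency is in Proposition~\ref{costs}. Suppose that $\kappa(X,Y)=1$ and both dimensions are at least two.

\emph{Step 1: reduction to planes.} Let $X_0$ be a two-dimensional subspace of $X$, and $\pi:Y\to Y_0$ a quotient map onto a two-dimensional quotient. Take a quadruple $(u,v,x^*,y^*)$ for $(X_0,Y_0)$. Extend $x^*$ with the same norm, lift $v$ with almost the same norm, and replace $y^*$ by $\pi^*y^*$. If $h$ is admissible for the new quadruple, then $\pi\circ h|_{X_0}$ is admissible for the old one. Thus $\kappa(X_0,Y_0)=1$. If all such $X_0$ and $Y_0$ are Euclidean, the parallelogram law holds in $X$ and in $Y^*$, and we are done.

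So let $\dim X=\dim Y=2$. By Theorem~\ref{linear} and compactness, every $q$ with $\cmax(q)=1$ has an admissible linear contraction.

\emph{Step 2: orthogonality relations.} Call $u\in\Sp_X$ \emph{good} if it has a unique norming functional $u^*$, and a unit functional $x^*$ vanishing at $u$ takes the value $1$ at a unique $x\in\Sp_X$. A convex curve has only countably many corners and maximal segments, so all but countably many $u$ are good. Define good $v\in\Sp_Y$, together with $v^*$, $y^*$ and $y$, in the same way.

Let $u$ and $v$ be good, and let $B$ be an admissible contraction for $(u,v,x^*,y^*)$. Since $\ang{y^*,Bx}=1=\ang{B^*v^*,u}$, uniqueness gives $Bx=y$ and $B^*v^*=u^*$. Hence $\ang{u^*,x}=\ang{v^*,y}$. The same argument applies with $(-y^*,-y)$ in place of $(y^*,y)$, so
\begin{equation}\label{orth}
\ang{u^*,x}=\ang{v^*,y}=0.
\end{equation}

\emph{Step 3: self-duality.} This step is the familiar description of Radon planes by antinorms; cf.\ \cite{MS}. Let $\omega_X$ be a nonzero alternating form on $X$, and put $J_Xz:=\omega_X(z,\cdot)$. At a good $u$, the norm $z\mapsto\|J_Xz\|$ is differentiable with derivative $\pm\omega_X(\cdot,x)$. By \eqref{orth}, the ratio $\|J_Xz\|/\|z\|$ has zero derivative at $u$ along $x$. By homogeneity, the same holds along $u$. This ratio is locally Lipschitz on $X\setminus\{0\}$ and has zero derivative off countably many lines, so it is constant. After rescaling $\omega_X$, the operator $J_X:X\to X^*$ is an isometry. Choose $\omega_Y$ and $J_Y$ likewise.

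\emph{Step 4: isometries.} For good $u$ and $v$, take $x^*=J_Xu$ and $y^*=J_Yv$ in Step~2. Then $\omega_Y(Bu,Bx)=\omega_Y(v,y)=1=\omega_X(u,x)$. Thus $B^*J_YB=J_X$, and
\[
\|z\|=\|B^*J_YBz\|\le\|Bz\|\le\|z\|\qquad(z\in X).
\]
So some linear isometry of $X$ onto $Y$ takes $u$ to $v$. Keeping $v$ fixed, we see that all good points of $\Sp_X$ lie in one orbit of the linear isometry group of $X$. This compact group preserves an inner product, and good points are dense in $\Sp_X$. Hence $X$ is Euclidean, and so is $Y$.
\end{proof}

\section{Semismooth* functions}\label{S4}

Positively homogeneous functions are semismooth* by \cite[Corollary~4.7]{GK}. We need an asymptotic version of this fact, together with a converse.

\begin{definition}
A function $f:X\to Y$ with $f(0)=0$ is \emph{asymptotically homogeneous} if for each $\eps>0$ there is $\delta>0$ such that
\begin{equation}\label{AH}
\|f(tx)-tf(x)\|\le\eps|t-1|\|x\|\qquad(\|x\|<\delta,\ 1/2\le t\le2).
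\end{equation}
\end{definition}

\begin{proposition}\label{char}
Let $f:X\to Y$ and $f(0)=0$.
\begin{enumerate}
\item If $f$ is asymptotically homogeneous, it is semismooth* at $0$.
\item The converse holds if $X$ is Asplund and $f$ is Lipschitz near $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\eps\in(0,1)$, and take $\delta\le\eps$ as in \eqref{AH}. Let $z=(x,f(x))$ with $0<\|x\|<\delta$, and let $z^*\in N_{\gph f,\delta}(z)$ be a unit vector. We have $(tx,f(tx))-z=(t-1)(z+r_t)$ with $\|r_t\|\le\eps\|z\|$. Letting $t\to1$ from either side gives $|\ang{z^*,z}|\le(\eps+\delta(1+\eps))\|z\|\le3\eps\|z\|$.

(ii) Let $\eps>0$, $y^*\in\Sp_{Y^*}$ and $\varphi:=\ang{y^*,f(\cdot)}$. Near $0$, both $\|f(x)\|/\|x\|$ and the Fr\'echet subgradients of $\varphi$ are bounded by a Lipschitz constant of $f$. Definition~\ref{ss} therefore gives $\delta>0$, independent of $y^*$, such that
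\[
|\ang{x^*,x}-\varphi(x)|\le\eps\|x\|
\]
for all $x\in B_{2\delta}(0)$ and all Fr\'echet subgradients $x^*$ of $\varphi$ at $x$. In an Asplund space, the Clarke subdifferential of a Lipschitz function is the weak* closed convex hull of the weak* sequential limits of Fr\'echet subgradients at points tending to $x$ \cite[Theorems~2.34 and~3.57]{Mor}. So the inequality also holds for Clarke subgradients. For $\|x\|<\delta$, it follows that
\[
\Big|\frac{d}{ds}\frac{\varphi(sx)}s\Big|\le\frac{\eps\|x\|}s\quad\text{for almost all }s\in[1/2,2].
\]
Hence $|\varphi(tx)-t\varphi(x)|\le\eps t|\ln t|\|x\|\le2\eps|t-1|\|x\|$ for $t\in[1/2,2]$. Take the supremum over $y^*$.
\end{proof}

\begin{lemma}\label{inv}
Let $f,g:X\to Y$ and $p:X\to X$ vanish at $0$, and let $\lip g(0)=\lip p(0)=0$. If $f$ is semismooth* at $0$, then so is $x\mapsto f(x+p(x))+g(x)$.
\end{lemma}

\begin{proof}
The graph of the new function is $\Omega:=\Phi^{-1}(\gph f)$, where $\Phi(x,y):=(x+p(x),y-g(x))$. Given $\eps\in(0,1/2)$, take $\delta$ from Definition~\ref{ss} for $\gph f$, and put $\eta:=\min\{\eps,\delta/4\}$. Choose an open ball $U$ about the origin such that $\Phi(U)\subset B_\delta(0)$ and $\Phi-\mathrm{id}$ is $\eta$-Lipschitz on $U$. By the contraction principle, $\Phi$ maps $U$ bijectively onto an open set, with a $2$-Lipschitz inverse. Thus a unit vector $z^*\in N_{\Omega,\eta}(z)$ with $z\in\Omega\cap U$ belongs to $N_{\gph f,4\eta}(\Phi(z))$. Consequently, $|\ang{z^*,z}|\le\eps\|\Phi(z)\|+\eta\|z\|\le3\eps\|z\|$.
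\end{proof}

\begin{lemma}\label{glue}
Let $0<t_{k+1}\le e^{-2k-4}t_k$ and $h_k\in\Hh$, with $\|h_k(x)\|\le\gamma\|x\|$ for all $x\in X$ and $k\ge1$. Then there is $f:X\to Y$ with $f(0)=0$, firmly calm and semismooth* at $0$, such that
\[
f=h_k\ \text{ near }t_k\Sp_X\quad(k\ge1),\qquad\clm f(0)\le\gamma,\qquad\lip f(0)\le\sup_k\Lip h_k.
\]
\end{lemma}

\begin{proof}
Let $\theta_k:\R\to[0,1]$ equal $1$ on $[-1,1]$, vanish outside $(-k-1,k+1)$, and be affine on the two remaining intervals. Thus $\Lip\theta_k=1/k$. Put $f(0):=0$ and
\[
f(x):=\sum_{k=1}^\infty\theta_k\big(\ln(\|x\|/t_k)\big)h_k(x)\qquad(x\ne0).
\]
The terms are supported in annuli whose mutual distances in the variable $\ln\|x\|$ are at least $1$. Hence $\|f(x)\|\le\gamma\|x\|$. On the $k$th annulus, $\lip f(x)\le\Lip h_k+\gamma/k$. This proves firm calmness and, by \eqref{seg}, the bound on $\lip f(0)$.

For $t\in[1/2,2]$, the segment $[x,tx]$ meets at most one annulus. If it meets the $k$th one, then
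\[
\|f(tx)-tf(x)\|\le\frac{|\ln t|}{k}\,t\gamma\|x\|\le\frac{2\gamma}k|t-1|\|x\|.
\]
If it meets none, the left-hand side is zero. Since $k\to\infty$ as $x\to0$, Proposition~\ref{char}(i) applies.
\end{proof}

\section{Radii of subregularity}\label{S5}

Let $F:X\toto Y$ and $(\bx,\by)\in\gph F$. For $\eps>0$, put
\[
\Q_\eps:=\{(u,v,x^*,y^*)\in\Q\mid -x^*\in D^*_\eps F(\bx+tu,\by-tv)(y^*)\text{ for some }t\in(0,\eps)\}.
\]
With these signs, $tv$ and $x^*$ are the value and the coderivative element that a perturbation needs in order to cancel those of $F$. Each cost of Section~\ref{S3} generates a regularity constant:
\begin{equation}\label{const}
\srg{P}F(\bx,\by):=\sup_{\eps>0}\ \inf_{q\in\Q_\eps}c_{\mathrm P}(q),\qquad \mathrm P\in\{\mathrm{max},\mathrm{hom},\mathrm{lin}\}.
\end{equation}

We shall obtain elements of $\Q_\eps$ as follows. Let $(\bx,\by)=(0,0)$, $0\ne x_k\to0$, $\|y_k^*\|=1$ and $-a_k^*\in D^*F(x_k,y_k)(y_k^*)$. Put
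\begin{equation}\label{conv}
\begin{gathered}
t_k:=\|x_k\|,\quad u_k:=x_k/t_k,\quad v_k:=-y_k/t_k,\quad d_k:=\ang{a_k^*,u_k}-\ang{y_k^*,v_k},\\
q_k:=(u_k,v_k,a_k^*-d_ku_k^*,y_k^*).
\end{gathered}
\end{equation}
Then $q_k\in\Q$. If $d_k\to0$, then, for each $\eps>0$, we have $q_k\in\Q_\eps$ for all large $k$. The left-hand side of the inequality in \eqref{ups} equals $t_k|d_k|$.

\begin{proposition}\label{compare}
We have $\srg{max}F(\bx,\by)\le\srg3F(\bx,\by)$. Equality holds if $X$ and $Y$ are Asplund and $\gph F$ is closed.
\end{proposition}

\begin{proof}
If $\srg3F(0,0)<\gamma$, there are $(x_k,y_k,-a_k^*)\in\Upsilon_{1/k}$ with $\|v_k\|,\|a_k^*\|<\gamma$, in the notation \eqref{conv}. By \eqref{ups}, $d_k\to0$. Hence $\srg{max}F(0,0)\le\gamma$.

Conversely, let $q_k=(u_k,v_k,x_k^*,y_k^*)\in\Q_{1/k}$, with associated numbers $t_k$, and let $\cmax(q_k)<\gamma$. Lemma~\ref{tools}(i) gives a point of $\gph F$ within $t_k/k$ of $(t_ku_k,-t_kv_k)$, and a Fr\'echet normal there within $2/k$ of $(-x_k^*,-y_k^*)$. Divide this normal by the norm of its second component, which tends to $1$. The resulting normalized data differ from the bounded sequence $(q_k)$ by $o(1)$. Since $\ang{x_k^*,u_k}=\ang{y_k^*,v_k}$, they eventually satisfy \eqref{ups} for each $\eps>0$. Hence $\srg3F(0,0)\le\gamma$.
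\end{proof}

Here is the main result. It is proved in Section~\ref{S6}, as is the theorem that follows it.

\begin{theorem}\label{main}
Let $X$ and $Y$ be Banach spaces, $F:X\toto Y$, and $(\bx,\by)\in\gph F$. Then
\begin{align}
\radl F(\bx,\by)&\le\srg{hom}F(\bx,\by),\label{up1}\\
\radf F(\bx,\by)&\le\srg4F(\bx,\by).\label{up2}
\end{align}
If, in addition, both spaces are Asplund and $F$ has closed graph, then
\begin{gather}
\radl F(\bx,\by)=\srg{hom}F(\bx,\by),\label{eq1}\\
\srg3F(\bx,\by)\le\radl F(\bx,\by)\le\kappa(X,Y)\,\srg3F(\bx,\by)\le2\,\srg3F(\bx,\by),\label{two}\\
\radf F(\bx,\by)=\srg4F(\bx,\by).\label{eq2}
\end{gather}
Under condition \eqref{L}, $\srg{hom}$ can be replaced with $\srg{lin}$.
\end{theorem}

Neither the factor $\kappa(X,Y)$ nor the assumption on the spaces can be improved.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item Let $X$ and $Y$ be Asplund, and let $q=(u,v,x^*,y^*)\in\Q$ with $x^*\ne0$. There is a closed-graph mapping $F:X\toto Y$ with $0\in F(0)$ such that
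\[
\srg3F(0,0)=\cmax(q),\qquad\radl F(0,0)=\chom(q).
\]
\item Suppose that $X$ or $Y$ is not Asplund. There is a closed-graph mapping $F:X\toto Y$ with $0\in F(0)$ for which both radii at $(0,0)$ are finite, while $\srg{hom}F(0,0)=\srg4F(0,0)=+\infty$.
\end{enumerate}
\end{theorem}

Combining these theorems with Proposition~\ref{costs} and Theorem~\ref{kappa} gives the following.

\begin{corollary}
Let $X$ and $Y$ be Asplund, and consider closed-graph mappings $F:X\toto Y$.
\begin{enumerate}
\item $\radl F(\bx,\by)>0$ if and only if $\srg3F(\bx,\by)>0$.
\item The equality $\radl F(\bx,\by)=\srg3F(\bx,\by)$ holds for all $F$ and all $(\bx,\by)\in\gph F$ if and only if both norms are Hilbert norms or one of the spaces is one-dimensional.
\item For some $F:\ell_\infty^2\toto\ell_1^2$, we have $\srg3F(0,0)=1$ and $\radl F(0,0)=2$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem}
\begin{enumerate}
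\item The constant $\srg{lin}$ is a sequential version of the constant $\mathrm{rg}^\circ$ of \cite{DGKO}, which gives the semismooth and $C^1$ radii in finite dimensions. The difference is that the operator in \eqref{const} may change from point to point.
\item We do not know whether $\chom=\clin$ for all pairs of Asplund spaces. Formulas \eqref{eq1} and \eqref{two} do not depend on this.
\item In \cite{GK}, the firmly calm semismooth* radius is bounded above by a constant $\mathrm{srg}_4^+$. Its distance from $\srg4$ is listed as unknown in \cite[Remark~5.6(v)]{GK}, although the Asplund representation of $\mathrm{srg}_4^+$ in \cite[Proposition~5.2]{GK} agrees with the definition of $\srg4$. So \eqref{eq2} is implicit in the statements of that paper. However, the construction in \cite[Section~6.3]{GK} uses sequences with $d_k\to0$, in the notation \eqref{conv}. Condition \eqref{ups} gives only $d_k=o(\max\{1,\|a_k^*\|\})$. Section~\ref{S62} covers the remaining case by a change of variable.
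\end{enumerate}
\end{remark}

\begin{example}\label{ex}
Let $F:\R\toto\ell_2$ have the closed graph $\{(0,0)\}\cup\{(t_k,t_ke_k)\mid k\ge1\}$, where $t_k=2^{-k}$ and $(e_k)$ is the standard basis. All its nonzero points are isolated. Taking $x^*=0$ and $y^*=e_{k+1}$ shows that $\srg3F(0,0)=1$. Hence $\radl F(0,0)=1$.

Now let $f$ be any function with $f(0)=0$ and a right derivative $b$ at $0$. Then $\|e_k+f(t_k)/t_k\|^2\to1+\|b\|^2$, so $F+f$ is subregular at $(0,0)$. Thus no directionally differentiable perturbation, however large, destroys subregularity. In particular, the $C^1$ radius is infinite.
\end{example}

\section{Proofs of the radius formulas}\label{S6}

\subsection{Lipschitz semismooth* perturbations: the upper estimate}

As in \cite{DGKO,GK}, we first create a sequence of almost critical points, and then add a function with zero Lipschitz modulus. The second step is an elementary variant of \cite[Theorem~3.2(2)]{Gfr}.

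\begin{lemma}\label{kill}
Let $G:X\toto Y$ and $0\in G(0)$. Suppose that $0\in D^*_{\eta_k}G(x_k,0)(y_k^*)$, where $0<\|x_{k+1}\|\le\|x_k\|/4$, $\|y_k^*\|=1$ and $\eta_k\to0$. Then there is $g:X\to Y$ with $g(0)=0$ and $\lip g(0)=0$ such that $G+g$ is not subregular at $(0,0)$.
\end{lemma}

\begin{proof}
Choose positive numbers $c_k\to0$ with $c_k^2>\eta_k$. Take $\rho_k\in(0,\|x_k\|/2)$ such that
\[
-\ang{y_k^*,y}\le c_k^2(\|x-x_k\|+\|y\|)\quad\text{whenever } y\in G(x),\ \|x-x_k\|\le\rho_k,\ \|y\|\le\rho_k.
\]
Put $g(x):=\sum_kc_k(\rho_k-\|x-x_k\|)_+w_k$. The terms are supported in disjoint annuli, so $g(0)=0$ and, by \eqref{seg}, $\lip g(0)=0$.

Let $c_k<1/6$. If $\|x-x_k\|\le\rho_k/2$ and $-g(x)\in G(x)$, then $\|g(x)\|\le\rho_k$ and
\[
c_k\rho_k/2\le\ang{y_k^*,g(x)}\le3c_k^2\rho_k/2,
\]
which is impossible. Hence $d(x_k,(G+g)^{-1}(0))\ge\rho_k/2$, whereas $d(0,(G+g)(x_k))\le2c_k\rho_k$.
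\end{proof}

To prove \eqref{up1}, let $\srg{hom}F(0,0)<\gamma<\infty$. Take $(u_k,v_k,x_k^*,y_k^*)\in\Q_{1/k}$, the associated numbers $t_k$, and admissible $h_k\in\Hh$ with $\Lip h_k<\gamma$. After passing to a subsequence, Lemma~\ref{glue} gives a semismooth* function $f$ with $\lip f(0)\le\gamma$ that equals $h_k$ near $x_k:=t_ku_k$. By homogeneity, $f(x_k)=t_kv_k$ and $x_k^*\in D^*f(x_k)(y_k^*)$. Now \eqref{easy} yields
\[
0\in D^*_{(1+\gamma)/k}(F+f)(x_k,0)(y_k^*).
\]
Take $g$ from Lemma~\ref{kill} for $G=F+f$. The perturbation $f+g$ destroys subregularity and satisfies $\lip(f+g)(0)\le\gamma$. It is semismooth* by Lemma~\ref{inv}. This proves \eqref{up1}.

\subsection{Firmly calm semismooth* perturbations: the upper estimate}\label{S62}

Let $\srg4F(0,0)<\gamma<\infty$ and $\eta>0$. There are sequences as in \eqref{conv} with $\|v_k\|<\gamma$ and $d_k=o(\max\{1,\|a_k^*\|\})$. Put $b_k^*:=a_k^*-d_ku_k^*$. Along a subsequence, we can find $z_k\in X$ with
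\begin{equation}\label{zk}
z_k\to0,\qquad\ang{b_k^*,z_k}-d_k\to0.
\end{equation}
Indeed, if a subsequence of $(d_k)$ tends to zero, take $z_k=0$. Otherwise $\|a_k^*\|\to\infty$ and $d_k/\|b_k^*\|\to0$, so we can solve $\ang{b_k^*,z_k}=d_k$ with $z_k\to0$. We may also assume $t_{k+1}\le e^{-2k-4}t_k$.

With the truncation $\tau(s,r):=\max\{-r,\min\{s,r\}\}$, define
\[
h_k(x):=\ang{u_k^*,x}v_k+\tau\big(\ang{a_k^*,x-\ang{u_k^*,x}u_k},\ \eta\|x\|\big)w_k.
\]
Then $h_k\in\Hh$, $\|h_k(x)\|\le(\gamma+2\eta)\|x\|$ and $h_k(x_k)=-y_k$. Near $x_k$ the truncation is inactive, and $\ang{y_k^*,h_k(x)}=\ang{b_k^*,x}$. Let $f_0$ be the function given by Lemma~\ref{glue}, and put
\[
p(x):=\sum_k\tau\big(\ang{u_k^*,x-x_k},\ (t_k/2-\|x-x_k\|)_+\big)z_k,\qquad f(x):=f_0(x+p(x)).
\]
The scalar coefficients in $p$ are $1$-Lipschitz and are supported in disjoint annuli. So $p(0)=0$ and $\lip p(0)=0$. It follows that $f$ is firmly calm at $0$, with $\clm f(0)\le\gamma+2\eta$.

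Near $x_k$, we have $p(x)=\ang{u_k^*,x-x_k}z_k$. Thus $f(x_k)=-y_k$, and $\ang{y_k^*,f(\cdot)}$ is affine near $x_k$ with derivative
\[
b_k^*+\ang{b_k^*,z_k}u_k^*=a_k^*+(\ang{b_k^*,z_k}-d_k)u_k^*.
\]
Apply \eqref{easy} with $\eps=0$, so that the local Lipschitz constants of $f$ play no role. By \eqref{zk}, $F+f$ satisfies the assumptions of Lemma~\ref{kill}. With $g$ from that lemma, $f+g$ destroys subregularity. It is firmly calm with modulus at most $\gamma+2\eta$, and it is semismooth* by Lemma~\ref{inv}. This proves \eqref{up2}. Together with Theorem~\ref{known}, it gives \eqref{eq2}.

\subsection{The lower estimate}

Let $X$ and $Y$ be Asplund and $\gph F$ closed. Suppose that $f$ vanishes at $0$ and is semismooth* there, that $\lip f(0)<L<\infty$, and that $F+f$ is not subregular at $(0,0)$. We show that $\srg{hom}F(0,0)\le L$.

Composing $f$ with the radial retraction onto a small closed ball, we may assume that $f$ is Lipschitz on $X$. Then $\gph(F+f)$ is closed. Apply Lemma~\ref{tools}(ii) to $F+f$, and denote the resulting points of $X$ by $x_k'$. Then apply Lemma~\ref{tools}(iii) with $\eta=\|x_k'\|/k$. We obtain
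\[
-a_k^*\in D^*F(x_k,y_k)(y_k^*),\qquad\hat a_k^*\in D^*f(p_k)(\hat y_k^*),
\]
where $0<t_k:=\|x_k\|\to0$, $\|y_k^*\|\to1$, and
\begin{equation}\label{close}
\|p_k-x_k\|=o(t_k),\quad\|y_k+f(p_k)\|=o(t_k),\quad\|\hat a_k^*-a_k^*\|\to0,\quad\|\hat y_k^*-y_k^*\|\to0.
\end{equation}
Dividing the four functionals by $\|y_k^*\|$, we may assume $\|y_k^*\|=1$. They are bounded, because $\|\hat a_k^*\|\le L\|\hat y_k^*\|$ for large $k$.

Since $f$ is semismooth*, $\ang{\hat a_k^*,p_k}-\ang{\hat y_k^*,f(p_k)}=o(t_k)$. In the notation \eqref{conv}, this and \eqref{close} give $d_k\to0$. So $q_k$ eventually belongs to each $\Q_\eps$.

By Proposition~\ref{char}(ii), $f$ is asymptotically homogeneous. For large $k$, Lemma~\ref{homog} therefore applies with $(p,a^*,b^*)=(p_k,\hat a_k^*,\hat y_k^*)$, $q=q_k$, and some $\eps_k\to0$. By \eqref{close} and $d_k\to0$, all its error terms tend to zero. Hence $\limsup_k\chom(q_k)\le L$, as required.

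Together with \eqref{up1}, this proves \eqref{eq1}. Estimates \eqref{two} follow from $\cmax\le\chom\le\kappa(X,Y)\cmax$ and Proposition~\ref{compare}. The last assertion of Theorem~\ref{main} follows from Theorem~\ref{linear}.\qed

\subsection{Sharpness of the factor}

We prove Theorem~\ref{sharp}(i). Put $t_k:=4^{-k}$, $x_k:=t_ku$, $y_k:=-t_kv$ and $\psi_k(y):=\max\{-\ang{y^*,y},\|y\|/k\}$. The balls $U_k:=B_{t_k^2}(x_k)$ are disjoint. Define
\[
F(x):=\begin{cases}\{y\in Y\mid\psi_k(y-y_k)\le\ang{x^*,x-x_k}\}&\text{if }x\in U_k,\\ Y&\text{if }x\notin\bigcup_kU_k.\end{cases}
\]
The complement of $\gph F$ is open, and $-x^*\in D^*F(x_k,y_k)(y^*)$ for every $k$. So $q$ belongs to every $\Q_\eps$, and
\begin{equation}\label{real}
\srg{max}F(0,0)\le\cmax(q),\qquad\srg{hom}F(0,0)\le\chom(q).
\end{equation}
By Proposition~\ref{compare} and \eqref{eq1}, it suffices to prove equality in \eqref{real}.

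Let $q_n=(u_n,v_n,x_n^*,y_n^*)\in\Q_{1/n}$, $n\ge2$, be any bounded sequence. We claim that a subsequence converges in norm to
\[
q^\lambda:=(u,v,\lambda x^*,y^*)\in\Q\quad\text{for some }\lambda\ge1.
\]
At the point $(x,y)\in\gph F$ associated with $q_n$, we have $F(x)\ne Y$, because $\|y_n^*\|>1/n$. So $x\in U_k$ for some $k=k_n\to\infty$. The bounds $\|x-x_k\|<t_k^2$ and $\|y-y_k\|\le k\|x^*\|t_k^2$ give $u_n\to u$ and $v_n\to v$.

Near $(x,y)$, the graph is described by one continuous convex inequality, which satisfies Slater's condition since $x^*\ne0$. Its normals therefore have the form
\[
-\lambda(x^*,\sigma y^*+e^*),\qquad\lambda\ge0,\quad0\le\sigma\le1,\quad\|e^*\|\le1/k.
\]
An $\eps$-normal to a convex set lies within $\eps$ of its normal cone. Thus $x_n^*=\lambda_nx^*+o(1)$, which makes $(\lambda_n)$ bounded, and then $y_n^*=\lambda_n\sigma_ny^*+o(1)$. Taking norms gives $\lambda_n\sigma_n\to1$. The claim follows, since $\Q$ is closed.

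As $\cmax(q^\lambda)\ge\cmax(q)$, the first inequality in \eqref{real} is an equality. For the second, let $\srg{hom}F(0,0)<\gamma$, and choose $q_n$ with admissible $\gamma$-Lipschitz functions $h_n\in\Hh$. Apply Lemma~\ref{homog} to $q^\lambda$ with $f=h_n$, $(p,a^*,b^*)=(u_n,x_n^*,y_n^*)$ and $\eps=0$. In the limit, $\chom(q^\lambda)\le\gamma$.

It remains to check that $\chom(q)\le\chom(q^\lambda)$ when $\lambda>1$. Since both quadruples lie in $\Q$, we then have $\ang{y^*,v}=0$. If $h$ is admissible for $q^\lambda$, the function $\lambda^{-1}h+(1-\lambda^{-1})u^*\otimes v$ is therefore admissible for $q$. Its Lipschitz constant is at most $\Lip h$, because $\|v\|\le\Lip h$.\qed

\subsection{Necessity of the Asplund property}

We prove Theorem~\ref{sharp}(ii), using the standard construction of a set without normals from a rough norm. Let $A$ be one of the two spaces that is not Asplund, and $E$ the other one. By \cite[Theorem~I.5.3]{DGZ}, there are an equivalent norm $\nu$ on $A$ and $\rho>0$ such that
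\begin{equation}\label{rough}
\limsup_{h\to0}\frac{\nu(a+h)+\nu(a-h)-2\nu(a)}{\|h\|}\ge\rho\qquad(a\in A).
\end{equation}
Fix unit vectors $e\in E$ and $e^*\in E^*$ with $\ang{e^*,e}=1$. Let $F$ be the mapping whose graph, up to the order of the factors, is
\[
\Omega:=\{(a,b)\in A\times E\mid\ang{e^*,b}\le\nu(a)\}.
\]

Let $\eps>0$, $(a^*,b^*)\in N_{\Omega,\eps}(a,b)$ and $\lambda:=\ang{b^*,e}$. Testing with the points $(a,b+z)$, where $\ang{e^*,z}\le0$, gives $\lambda\ge-\eps$ and $\|b^*-\lambda e^*\|\le2\eps$. Testing with $(a+h,b+(\nu(a+h)-\nu(a))e)$ gives
\[
\ang{a^*,h}+\lambda(\nu(a+h)-\nu(a))\le C\eps\|h\|\quad\text{for all small }h,
\]
where $C$ depends only on $\nu$. Adding the inequalities for $h$ and $-h$ and using \eqref{rough}, we get $\lambda\le2C\eps/\rho$. Hence $\|(a^*,b^*)\|=O(\eps)$, uniformly on $\Omega$. So $\Q_\eps$ and $\Upsilon_\eps$ are empty for small $\eps$, and both constants are infinite.

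If $A=X$, take $f(x):=-(\nu(x)+\|x\|^2)e$. Then $(F+f)(x)=\{y\mid\ang{e^*,y}\le-\|x\|^2\}$, and this mapping is not subregular at $(0,0)$.

If $A=Y$, fix $a$ with $\nu(a)=1$, and take $f(x):=(s-s^2)a$, where $s:=\ang{e^*,x}$. Near $0$, the zeros of $F+f$ are the points with $s\le0$. On the other hand, $-s^2a\in(F+f)(se)$ for $s>0$. Again subregularity fails.

In both cases, $f$ is Lipschitz near $0$ and asymptotically homogeneous. By Proposition~\ref{char}(i), both radii are finite.\qed

\end{document}
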